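# Inexact Restoration with a Square-Root Restoration Bound: Sharp Thresholds for Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact-Restoration methods usually bound the restoration step by a multiple of the infeasibility. Here the bound is $\beta$ times the square root of the infeasibility, which admits singular constraints. The objective is Lipschitz and bounded below, first derivatives are Lipschitz, and $L$ is the Lipschitz constant of the constraint Jacobian. For equality constraints, the number $\chi=\beta^2L$ has two sharp thresholds. If $\chi<2$, a new method finds approximate stationary points with a polynomial, dimension-free number of evaluations and restorations. Its multipliers are bounded and its limit points are KKT points. If $\chi>2$, every algorithm needs, in the worst case, a number of calls exponential in the dimension. When the restoration procedure exists but is not supplied, the threshold drops from 2 to 1. So, for $1<\chi<2$, access to restoration turns an exponential cost into a dimension-free one. The KKT result extends to additional polyhedral constraints, provided that restoration keeps the active ones active.

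**Key Words:** Nonlinear Programming, restoration methods, non-regular constraints, error bounds, oracle complexity.

## 1 Introduction

Inexact-Restoration (IR) methods [1, 2] minimize $f(x)$ subject to $C(x)=0$ by alternating two phases. One improves optimality on a linear approximation of the constraints. The other, which the user may design for the problem at hand, replaces a point $z$ by a more feasible point $y$. Martínez [1] requires
$$\|C(y)\|\le r\|C(z)\|,\qquad |y-z|\le\beta_0\|C(z)\|,\tag{1}$$
with $r<1$. Regular constraints admit such a restoration near the feasible set, but $x_1x_2=0$ and $x_1^2+x_2^2=0$ do not.

That paper ends by asking what survives without regularity, and how far the second inequality in (1), its condition (6), can be weakened. It also advocates problem-specific restoration. This raises a second question: can such a procedure make tractable a class of problems that is intractable for general-purpose methods?

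Later IR theory, including the complexity analysis, keeps a linear bound on the restoration step or on the increase of $f$ that it causes [3, 4]. Without regularity, the Karush-Kuhn-Tucker (KKT) residual can still be made small if the multipliers may diverge [5, 6], but the limit need not be stationary on the feasible set. The weakest constraint qualifications that exclude this, for the usual sequential optimality conditions, imply Abadie's condition [7]. Recent results on bounded multipliers and on complexity use a Polyak-Łojasiewicz condition, which entails a Lipschitz error bound [8, 9, 10]. These qualifications fail for $x_1x_2=0$ at the origin. At the other extreme, projected gradient descent accumulates at Bouligand stationary points of any closed set [11], but it needs exact projections.

In this paper, the bound on the step is relaxed to
$$|y-z|\le\beta\sqrt{\|C(z)\|}.\tag{2}$$
Near a regular point, (2) allows $y$ to be arbitrarily many times farther from $z$ than the nearest feasible point. We assume that $f$ is Lipschitz and bounded below and that $\nabla f$ and $C'$ are Lipschitz, the latter with constant $L$. The constants $\beta$ and $L$ are known, and the initial point lies in the region where restoration works. For equality constraints, both questions are then answered by the scale-invariant number $\chi=\beta^2L$.

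| | $\chi<1$ | $1<\chi<2$ | $\chi>2$ |
|---|---|---|---|
| Constraints | locally regular, up to redundant equations | may be singular | may be singular |
| KKT conditions at local minimizers | hold | hold | may fail |
| Cost using only evaluations | polynomial | exponential | exponential |
| Cost using also a given restoration | polynomial | polynomial | exponential |

Cost means the worst-case number of first-order evaluations and restorations needed to find an approximate stationary point, in the sense of Section 3. The polynomial bounds concern the accuracy and do not depend on the dimension. The exponential bounds concern the dimension and hold for randomized algorithms too.

The two singular examples above lie exactly on the thresholds: $x_1x_2=0$ has $\chi=1$ and $x_1^2+x_2^2=0$ has $\chi=2$. For $\chi<2$ and a fixed number of constraints, we also obtain $\varepsilon$-KKT points with bounded multipliers at cost $O(\varepsilon^{-2})$. This is the optimal order for unconstrained first-order minimization [12].

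Several ingredients are borrowed. Shrinking feasibility tolerances and relaxed tangent steps appear in [13, 14], and the acceptance test comes from direct search [15]. Section 6 uses regularized Gauss-Newton steps [16, 17], and Brouwer's theorem in the manner of [18]. The hard problems hide a random direction, as in [19, 20]. Theorem 6.1(b) has a relative in dynamical systems, where Hölder shadowing with exponent above $1/2$ forces structural stability [21]. To our knowledge, the two thresholds and the analysis of Section 5 are new.

Sections 2 and 3 give the algorithm and the assumptions. Section 4 treats feasibility and counts the work, and Section 5 treats optimality. Section 6 constructs a general-purpose restoration for $\chi<1$. Examples and lower bounds are in Section 7, and open questions in Section 8.

## 2 Description of the Algorithm

The problem is
$$\text{Minimize } f(x)\quad\text{s. t.}\quad C(x)=0,\ x\in\Omega,\tag{3}$$
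where $\Omega\subset\mathbb R^n$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The main case is $\Omega=\mathbb R^n$.

The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ is any norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. We write $\mathcal F$ for the feasible set and
$$h(x)=\|C(x)\|,\qquad \mathcal L(x,\lambda)=f(x)+\langle C(x),\lambda\rangle.$$
A point $x\in\mathcal F$ is a KKT point if $-\nabla_x\mathcal L(x,\lambda)$ is normal to $\Omega$ at $x$ for some $\lambda$.

A *restoration procedure* with constant $\beta>0$ and level $\bar h\in(0,\infty]$ receives a point $z\in\Omega$ with $h(z)\le\bar h$ and a tolerance $\tau>0$. It returns $y=R(z,\tau)\in\Omega$ such that
$$h(y)\le\tau,\qquad |y-z|\le\beta\sqrt{h(z)}.\tag{4}$$
No continuity is required. Repeating (1) gives such a procedure with $\beta=\beta_0\sqrt{\bar h}/(1-r)$, so the classical setting corresponds to arbitrarily small $\beta$.

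We say that $R$ *preserves faces* if its output always satisfies
$$z+t(z-y)\in\Omega\quad\text{for some }t>0.\tag{5}$$
This is automatic if $\Omega=\mathbb R^n$. If $\Omega$ is a polyhedron, it means that the inequalities active at $z$ are active at $y$.

For $y\in\Omega$ and $\delta,\tau>0$, the Optimality Phase solves the convex problem
$$\phi_y(\delta,\tau)=\max\{-\langle\nabla f(y),d\rangle \;:\; y+d\in\Omega,\ |d|\le\delta,\ \|C'(y)d\|\le\tau\}.\tag{6}$$

Let $\eta>0$, $\delta_0\in(0,1]$ and $x^{-1}\in\Omega$ with $h(x^{-1})\le\bar h$ be given. Put
$$\delta_i=2^{-i}\delta_0,\qquad\tau_i=\eta\delta_i^2.$$
For $k=0,1,2,\dots$, iteration $k$ computes $x^k$ as follows.

**Algorithm 2.1**

**Step 1.** *Tighten feasibility.* Set $y\leftarrow R(x^{k-1},\tau_k)$.

**Step 2.** *Begin a sweep.* Set $i\leftarrow k$.

**Step 3.** *Trial point.* Compute a solution $d$ of (6) with $(\delta,\tau)=(\delta_i,\tau_i)$. Set $z=y+d$ and $p=R(z,\tau_k)$.

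**Step 4.** *Test.* If $f(p)\le f(y)-\delta_i^2$, set $y\leftarrow p$ and go to Step 2.

**Step 5.** *Enlarge the radius.* If $i>0$, set $i\leftarrow i-1$ and go to Step 3. Otherwise, set $x^k=y$ and finish the iteration.

As in [1], the trust region is centered at a restored point. There is, however, no merit function, and an iteration ends only when all the radii $\delta_k,\dots,\delta_0$ have failed at the same point.

The tangent set is also thickened to a slab. To see why, take $f(x)=x_2$, $C(x)=(x_1,x_1x_2)$ and a restoration that halves $x_1$. Then (1) holds, but $\ker C'(y)=\{0\}$ whenever $y_1\ne0$. Exact tangent steps therefore never change $x_2$.

## 3 Assumptions on the Problem

**A1.** On $\Omega$, we have $f\ge f_{low}$ and $|\nabla f|\le G$, and $\nabla f$ is Lipschitz with constant $L_f$.

**A2.** There is $L>0$ such that $\|(C'(x)-C'(y))d\|\le L|x-y||d|$ for all $x,y\in\Omega$, $d\in\mathbb R^n$.

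**A3.** A restoration procedure with constant $\beta$ and level $\bar h$ is available, and it preserves faces.

In Sections 4 and 5 we assume A1–A3 with $\chi=\beta^2L<2$, and we choose the parameters so that
$$\kappa:=\beta\sqrt{L/2+2\eta}<1,\qquad (L/2+2\eta)\delta_0^2\le\bar h.\tag{7}$$
For instance, $\eta=(2-\chi)/(8\beta^2)$ gives $\kappa^2=(2+\chi)/4$.

**Lemma 3.1.** Under A1–A3, for all $x,y\in\Omega$,
$$\|C(x)-C(y)-C'(y)(x-y)\|\le\tfrac L2|x-y|^2,\tag{8}$$
$$|f(x)-f(y)-\langle\nabla f(y),x-y\rangle|\le\tfrac{L_f}2|x-y|^2,\tag{9}$$
$$\operatorname{dist}(x,\mathcal F)\le\beta\sqrt{h(x)}\quad\text{if }h(x)\le\bar h.\tag{10}$$

*Proof.* Integration along the segment gives (8) and (9). As $\tau\to0$, the points $R(x,\tau)$ stay in the closed ball with center $x$ and radius $\beta\sqrt{h(x)}$. Their limit points are feasible, which gives (10). □

To compare algorithms we need a target that refers to the set $\mathcal F$ and not to its equations. We say that $x\in\Omega$ is *$(\varepsilon,\delta)$-stationary* if
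$$\operatorname{dist}(x,\mathcal F)\le\varepsilon\delta\quad\text{and}\quad f(p)\ge f(x)-\varepsilon\delta\ \text{ for all }p\in\mathcal F\text{ with }|p-x|\le\delta.$$
Every local minimizer has this property for small $\delta$, whether or not multipliers exist.

## 4 Convergence to Feasible Points

A *trial* is one execution of Steps 3 and 4. It costs one subproblem, one restoration and one evaluation of $f$. Derivatives are evaluated once per sweep. Define
$$\Delta=f(x^{-1})-f_{low}+G\big(\beta\sqrt{h(x^{-1})}+2\big).$$

**Theorem 4.1.** Algorithm 2.1 is well defined, and
$$h(x^k)\le\eta\delta_k^2,\qquad\operatorname{dist}(x^k,\mathcal F)\le\delta_k.$$
Iterations $0,\dots,k$ use at most $(\Delta+1)\delta_k^{-2}$ trials in total.

*Proof.* During iteration $k$ we have $h(y)\le\tau_k\le\tau_i$. By (8), the point $z$ of Step 3 satisfies
$$h(z)\le h(y)+\|C'(y)d\|+\tfrac L2|d|^2\le(L/2+2\eta)\delta_i^2\le\bar h.\tag{11}$$
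So every call of $R$ is admissible. The bound on the distance follows from (10), since $\beta\sqrt\eta<1$.

Step 1 increases $f$ by at most $G\beta\sqrt{h(x^{-1})}$ in iteration 0, and by at most $G\delta_{j-1}$ in iteration $j\ge1$. Hence the decreases obtained at Step 4 add up to at most $\Delta$.

Suppose that a sweep of iteration $j\le k$ succeeds at index $i$. It uses $j-i+1\le4^{j-i}$ trials, and it decreases $f$ by at least $\delta_i^2\ge4^{j-i}\delta_k^2$. Thus the successful sweeps use at most $\Delta\delta_k^{-2}$ trials, and every iteration terminates.

Each iteration has one unsuccessful sweep. Together these use at most $(k+1)^2\le4^k\le\delta_k^{-2}$ trials. □

## 5 Convergence to Optimality

Under (4), the restoration step may be of the same order as the trial step. It can then cancel the whole decrease of $f$, however small the radius is. The next lemma shows that such a failure is informative. Up to a second-order term, halving the thickness of the slab must reduce the predicted decrease by a fixed factor.

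Define
$$M=3+\frac{2L}\eta,\qquad q=1-\frac{1-\kappa}{2M}\in\Big(\frac56,1\Big),\qquad c_1=\frac{1+2L_f}{2M}.$$

**Lemma 5.1.** Let $\delta\in(0,\delta_0]$, $\tau=\eta\delta^2$ and $y\in\Omega$ with $h(y)\le\tau$. Let $d$ solve (6) and put $z=y+d$. Suppose that $p\in\Omega$ satisfies
$$h(p)\le\tau,\qquad|p-z|\le\beta\sqrt{h(z)},\qquad f(p)>f(y)-\delta^2,$$
and that $z+t(z-p)\in\Omega$ for some $t>0$. Then
$$\phi_y(\delta,\tau/2)\le q\,\phi_y(\delta,\tau)+c_1\delta^2.\tag{12}$$

*Proof.* Write $v=-\nabla f(y)$, $A=C'(y)$, $\Phi=\phi_y(\delta,\tau)$ and $e=z-p$. As in (11), $h(z)\le(L/2+2\eta)\delta^2$. Therefore $|e|\le\kappa\delta$ and $|p-y|\le2\delta$.

By (8), $\|A(p-y)\|\le2\tau+2L\delta^2$. Since $e=d-(p-y)$,
$$\|Ae\|\le3\tau+2L\delta^2=M\tau.$$
By (9) and the inequality for $f(p)$, we have $\langle v,p-y\rangle\le(1+2L_f)\delta^2$. So
$$\langle v,e\rangle\ge\Phi-(1+2L_f)\delta^2.\tag{13}$$
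The reversed restoration step is thus shorter than the radius, and yet it achieves almost the whole predicted decrease.

Let $d'$ solve (6) for $(\delta,\tau/2)$, and define
$$\tilde d=\frac{(d+te)+2Mt\,d'}{1+t(2M+\kappa)}.$$
The point $y+\tilde d$ is a convex combination of $z+te$, $y+d'$ and $y$, so it belongs to $\Omega$. The bounds on $e$ give
$$|\tilde d|\le\delta,\qquad\|A\tilde d\|\le\frac{1+2Mt}{1+t(2M+\kappa)}\,\tau\le\tau.$$
Hence $\langle v,\tilde d\rangle\le\Phi$. Since $\langle v,d\rangle=\Phi$, this reads
$$\langle v,e\rangle+2M\phi_y(\delta,\tau/2)\le(2M+\kappa)\Phi.$$
Substituting (13) and dividing by $2M$, we get (12). □

The last sweep of iteration $k$ fails at every radius. Therefore (12) holds with $y=x^k$ for each of $\delta=\delta_0,\dots,\delta_k$.

**Theorem 5.1.** Let $\Omega$ be $\mathbb R^n$ or a polyhedron. Then every limit point of $\{x^k\}$ is a KKT point of (3). So is every local minimizer of (3).

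*Proof.* For fixed $\delta,\tau>0$, the function $y\mapsto\phi_y(\delta,\tau)$ is continuous on $\Omega$. Upper semicontinuity follows from compactness. For lower semicontinuity, let $d$ be optimal at $x$ and let $s\in(0,1)$. Then $x+sd-y$ is admissible in (6) for all $y\in\Omega$ close to $x$.

Consequently, a limit point $x^*$, which is feasible by Theorem 4.1, satisfies (12) for every $\delta=\delta_i$.

A local minimizer $x^*$ also satisfies (12) for all small $\delta$. To see this, apply Lemma 5.1 with $y=x^*$, taking for $p$ a limit point of $R(z,\tau')$ as $\tau'\to0$. This point is feasible and keeps active the inequalities that are active at $z$. It lies within $2\delta$ of $x^*$, so $f(p)\ge f(x^*)$.

In both cases, $\Omega$ coincides near $x^*$ with $x^*+T$, where $T$ is a polyhedral cone. For $t\ge0$, put
$$K^*(t)=\max\{-\langle\nabla f(x^*),d\rangle \;:\; d\in T,\ |d|\le1,\ \|C'(x^*)d\|\le t\}.$$
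For small $\delta$ we have $\phi_{x^*}(\delta,\tau)=\delta K^*(\tau/\delta)$. So, for large $i$,
$$K^*(\eta\delta_i/2)\le qK^*(\eta\delta_i)+c_1\delta_i.$$
By compactness, $K^*(t)\to K^*(0)$ as $t\downarrow0$. Hence $0\le K^*(0)\le qK^*(0)$, and $K^*(0)=0$. Farkas' lemma now gives the KKT conditions. □

In the rest of this section, $\Omega=\mathbb R^n$. Fix $k$ and write $v=-\nabla f(x^k)$, $A=C'(x^k)$ and $t_i=\eta\delta_i$. For $t>0$, convex duality gives
$$K(t):=\max\{\langle v,d\rangle:|d|\le1,\ \|Ad\|\le t\}=\min_\lambda\big\{|\nabla_x\mathcal L(x^k,\lambda)|+t\|\lambda\|_*\big\}.\tag{14}$$
Inequality (12) becomes $K(t_{i+1})\le qK(t_i)+c_1\delta_i$ for $0\le i\le k$. We have
$$\sum_{j=0}^{N-1}q^{N-1-j}2^{-j}\le \frac{q^N}{q-1/2}\le3q^N,$$
so iterating the inequality yields
$$K(t_{i+N})\le q^N\big[K(t_i)+3c_1\delta_i\big]\quad\text{whenever } i+N\le k.\tag{15}$$

**Theorem 5.2.** Let $\Omega=\mathbb R^n$, and put
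$$\alpha=\log_2(1/q)\in(0,1),\qquad c_2=4M(G+3c_1)\delta_0^{-\alpha}+2L_f.$$
If $0<\varepsilon\le1$ and $0<\delta\le\min\{\delta_0,(\varepsilon/c_2)^{1/\alpha}\}$, then Algorithm 2.1 finds an $(\varepsilon,\delta)$-stationary point in at most
$$4(\Delta+1)(\varepsilon\delta)^{-2}$$
trials. None of the constants depends on $n$ or $m$.

*Proof.* Let $k$ be the first index with $\delta_k\le\varepsilon\delta$. Then $\delta_k\ge\varepsilon\delta/2$. Theorem 4.1 gives the number of trials, and also $\operatorname{dist}(x^k,\mathcal F)\le\varepsilon\delta$.

Choose $i\le k$ with $\delta\le\delta_i<2\delta$. Since $K(t_0)\le G$, (15) gives
$$K(t_i)\le(G+3c_1)q^i=(G+3c_1)(\delta_i/\delta_0)^\alpha.$$
Let $p\in\mathcal F$ with $|p-x^k|\le\delta$. By (8), $\|A(p-x^k)\|\le\tau_k+L\delta_i^2/2\le M\tau_i$. So $(p-x^k)/(M\delta_i)$ is admissible in (14) for $t=t_i$. By (9),
$$f(x^k)-f(p)\le M\delta_iK(t_i)+\tfrac{L_f}2\delta_i^2\le c_2\delta^{1+\alpha}\le\varepsilon\delta.\qquad\square$$

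The exponent $\alpha$ may be small. If the constants are allowed to depend on $m$, we recover the rate of the regular case. The reason is that $K(t)/t$ can grow only at scales close to a singular value of $A$.

**Theorem 5.3.** Let $\Omega=\mathbb R^n$, and let $\lambda^k$ attain the minimum in (14) for $t=t_k$. There is a constant $\Lambda$, depending only on $G,L_f,L,\beta,\eta,\delta_0,m$ and the norm of $\mathbb R^m$, such that for all $k$
$$\|\lambda^k\|_*\le\Lambda,\qquad|\nabla_x\mathcal L(x^k,\lambda^k)|\le\Lambda\eta\delta_k.$$
In particular, $O(\varepsilon^{-2})$ trials suffice to obtain $h(x^k)\le\varepsilon^2$ and $|\nabla_x\mathcal L(x^k,\lambda^k)|\le\varepsilon$.

*Proof.* By (14) and Theorem 4.1, it is enough to prove that $K(t_k)\le\Lambda t_k$.

Let $s_1,\dots,s_\ell$, with $\ell\le m$, be the positive singular values of $A$. Let $u_1,\dots,u_\ell$ be corresponding orthonormal right singular vectors, and put $v_j=|\langle v,u_j\rangle|$. Put also $s_0=0$, and let $v_0$ be the norm of the projection of $v$ on $\ker A$. Define
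$$\rho_i=\max_{0\le j\le\ell}\frac{v_j}{\max\{t_i,s_j\}}.$$
Then $\rho_0\le G/t_0$ and $\rho_{i-1}\le\rho_i\le2\rho_{i-1}$.

Choose $b_0\ge1$ with $|\cdot|/b_0\le\|\cdot\|\le b_0|\cdot|$ on $\mathbb R^m$, and put $b=(m+1)b_0$. Consider (14) with $t=t_i$. The $j$-th component of an admissible $d$ has length at most $b_0t_i/\max\{t_i,s_j\}$, where $j=0$ refers to $\ker A$. Conversely, a vector that has only this component, of length $t_i/(b_0\max\{t_i,s_j\})$, is admissible. Therefore
$$t_i\rho_i/b\le K(t_i)\le b\,t_i\rho_i.$$
Fix $N\ge1$ with $b^2q^N\le1/2$. By (15),
$$t_{i+N}\,\rho_{i+N}\le\tfrac12t_i(\rho_i+3c_1/\eta)\quad\text{if } i+N\le k.\tag{16}$$

Let $\bar\rho=\max\{G/t_0,3c_1/\eta\}$. Call $i\in\{1,\dots,k\}$ a *jump* if $\rho_i>\max\{\rho_{i-1},\bar\rho\}$. Suppose that $i\le k-N$ is a jump and that $j$ attains the maximum in $\rho_i$.

- If $s_j\ge t_{i-1}$, then $\rho_i=v_j/s_j\le\rho_{i-1}$, which is impossible.
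- If $s_j\le t_{i+N}$, then $t_{i+N}\rho_{i+N}\ge v_j=t_i\rho_i$. By (16), $\rho_i\le3c_1/\eta$, which is also impossible.

Hence $t_{i+N}<s_j<t_{i-1}$. Each positive singular value satisfies this for at most $N+1$ indices $i$. Counting also the last $N$ indices, there are at most $(m+1)(N+1)$ jumps.

The number $\max\{\rho_i,\bar\rho\}$ at most doubles at a jump and does not change otherwise. So we may take $\Lambda=2^{(m+1)(N+1)}b\bar\rho$. □

## 6 Algorithm for the Feasibility Phase

Suppose now that no restoration procedure is supplied. We keep A2 and replace A3 by the following assumption, which is equivalent to the mere existence of a procedure satisfying (4).

**A4.** The set $\mathcal F$ is nonempty and the error bound (10) holds.

Assume that $\chi=\beta^2L<1$. Choose $\mu>L/2$ and $r$ such that $\mu\beta^2<r<1/2$. Then choose an integer $J\ge1$ with
$$\Big(\frac L{\mu+L/2}\Big)^J\le r-\mu\beta^2.$$

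**Algorithm 6.1**

Let $z\in\Omega$ with $h(z)\le\bar h$ and $\tau>0$ be given.

**Step 0.** Set $y\leftarrow z$.

**Step 1.** If $h(y)\le\tau$, return $y$.

**Step 2.** Put $u^0=y$. For $j=0,\dots,J-1$, let $u^{j+1}$ be the minimizer on $\Omega$ of
$$\|C(u^j)+C'(u^j)(u-u^j)\|+\tfrac L2|u-u^j|^2+\mu|u-y|^2.\tag{17}$$

**Step 3.** Define $P(y)=u^J$, set $y\leftarrow P(y)$ and go to Step 1.

**Lemma 6.1.** Let $\hat\beta^2=r/(\mu(1-r))$. The map $P$ is continuous. If $h(y)\le\bar h$, then
$$h(P(y))\le rh(y),\qquad|P(y)-y|\le\hat\beta\Big(\sqrt{h(y)}-\sqrt{h(P(y))}\Big).\tag{18}$$

*Proof.* The function (17) is uniformly strongly convex in $u$ and depends continuously on $(u^j,y)$. So $P$ is continuous.

Put $F(u)=h(u)+\mu|u-y|^2$. By A2, $\langle\lambda,C(u)\rangle+\frac L2|u|^2$ is convex on $\Omega$ whenever $\|\lambda\|_*\le1$. Taking the supremum in $\lambda$, we see that $F(u)-(\mu-L/2)|u|^2$ is convex. Moreover, by (8), the function (17) lies between $F(u)$ and $F(u)+L|u-u^j|^2$.

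Let $\bar u$ be a feasible point nearest to $y$, so that $F(\bar u)\le\mu\beta^2h(y)$. Put $s=(\mu-L/2)/(\mu+L/2)$. Comparing $u^{j+1}$ with $(1-s)u^j+s\bar u$, we get
$$F(u^{j+1})\le(1-s)F(u^j)+sF(\bar u)+\big[Ls^2-(\mu-L/2)s(1-s)\big]|\bar u-u^j|^2.$$
The bracket is zero. Therefore
$$h(P(y))+\mu|P(y)-y|^2=F(u^J)\le(1-s)^Jh(y)+F(\bar u)\le rh(y).$$
This gives the first inequality in (18). For the second, let $b=\sqrt{r/(1-r)}$. By the Cauchy-Schwarz inequality,
$$\sqrt\mu\,|P(y)-y|+b\sqrt{h(P(y))}\le\sqrt{1+b^2}\sqrt{rh(y)}=b\sqrt{h(y)}.\qquad\square$$

**Theorem 6.1.** Let $\Omega=\mathbb R^n$, and suppose that A2 and A4 hold with $\chi<1$.

(a) Algorithm 6.1 is a restoration procedure whose constant satisfies $\hat\beta^2L<2$. So, under A1, the results of Sections 4 and 5 hold with $\hat\beta$ in place of $\beta$. Each restoration in iteration $k$ uses $O(k+1)$ evaluations of $C$ and $C'$, independently of $n$ and $m$.

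(b) Near each $y\in\mathcal F$, the set $\mathcal F$ is defined by a subfamily of the equations $C_j(x)=0$ whose gradients at $y$ are linearly independent.

*Proof.* (a) Adding the inequalities (18) gives (4) with the constant $\hat\beta$, and $\hat\beta^2L<2r/(1-r)<2$. Each pass uses $J$ evaluations and multiplies $h$ by at most $r$. Since $\log(1/\tau_k)=O(k+1)$, the count follows.

(b) By (18), the iterates of $P$ converge uniformly near $y$ to a continuous map $P^\infty$ with values in $\mathcal F$. This map satisfies $|P^\infty(z)-z|\le\hat\beta\sqrt{h(z)}$. Let $\Pi$ be the orthogonal projection on $\mathcal N=\ker C'(y)$. By (8), for small $d\in\mathcal N$,
$$|P^\infty(y+d)-y-d|\le\hat\kappa|d|,\qquad\text{where }\hat\kappa=\hat\beta\sqrt{L/2}<1.$$
Given a small $e\in\mathcal N$, the continuous map
$$d\mapsto e+d-\Pi\big(P^\infty(y+d)-y\big)$$
sends the ball $\{d\in\mathcal N:|d|\le|e|/(1-\hat\kappa)\}$ into itself. By Brouwer's theorem it has a fixed point $d$. The point $p(e)=P^\infty(y+d)$ is feasible, and
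$$\Pi(p(e)-y)=e,\qquad|p(e)-y|\le2|e|/(1-\hat\kappa).$$

Let $I$ index a maximal linearly independent family of rows of $C'(y)$. By the inverse function theorem, $x\mapsto(C_I(x),\Pi(x-y))$ is injective near $y$. Suppose that $x$ is close to $y$ and $C_I(x)=0$. Then $x$ and $p(\Pi(x-y))$ have the same image, so they coincide. Hence $x\in\mathcal F$. □

## 7 Some Examples and Lower Bounds

Let $x=(u,v)$ and $C(x)=(u_1v_1,\dots,u_mv_m)$, with the norm $\|\cdot\|_1$. Then A2 holds with $L=1$. Setting to zero the entry of smaller modulus in each pair is a restoration with $\beta=1$, so $\chi=1$. The feasible set is singular at the origin. Thus Theorem 6.1(b) fails at $\chi=1$.

This restoration also preserves the faces of the nonnegative orthant. So Theorem 5.1 covers the complementarity constraints $u,v\ge0$, $u_jv_j=0$.

Next, let $C(u,v)=|u|^2-\gamma|v|^2$ with $0<\gamma\le1$. Here $L=2$ and
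$$\operatorname{dist}(x,\mathcal F)^2=\frac{(|u|-\sqrt\gamma|v|)^2}{1+\gamma}\le\frac{|C(x)|}{1+\gamma},$$
with equality when $v=0$. These singular cones realize every value $\chi=2/(1+\gamma)$ in $[1,2)$.

Finally, the constraint $|x|^2=0$, whose planar version was tested in [1], has $\chi=2$. Its only feasible point is not a KKT point unless $\nabla f(0)=0$. Thus Theorem 5.1 fails at $\chi=2$.

We now show that no other algorithm can improve the thresholds. An algorithm may be randomized and may compute without limit. It knows $f$, $\Omega$, all the constants, and the feasible starting point $0$. A *query* is an evaluation of $(C,C')$ or a call of the given restoration procedure.

For a unit vector $w\in\mathbb R^n$ and $\theta\in(0,1)$, define
$$g(x)=\max\{0,|\langle w,x\rangle|-\theta|x|\},\qquad H_w=\{x:|\langle w,x\rangle|<\theta|x|\}\cup\{0\}.$$
The set where $g>0$ is the union of two open convex cones. On that set,
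$$|\nabla g|^2=1-2\theta\frac{|\langle w,x\rangle|}{|x|}+\theta^2\le1,\qquad \nabla^2(g^2)=2\nabla g\nabla g^T-2\theta\frac{g}{|x|}\Big(I-\frac{xx^T}{|x|^2}\Big).$$
Hence
$$-2\theta I\preceq\nabla^2(g^2)\preceq2I.\tag{19}$$
The gradient of $g^2$ is continuous, and it vanishes where $g=0$. So Lipschitz constants can be obtained by integrating (19) piecewise along segments.

We also use the bound for spherical caps [22, Lemma 2.2]. If $w$ is uniformly distributed on the unit sphere of a $\nu$-dimensional subspace, then for each fixed $x$
$$\operatorname{Prob}(x\notin H_w)\le2e^{-\nu\theta^2/2}.\tag{20}$$

**Theorem 7.1.** Let $0<\theta\le1/10$, $n\ge3$ and $\Omega=\mathbb R^n$, and fix a unit vector $a$. For each unit vector $w\perp a$, consider problem (3) with
$$f(x)=\sqrt{1+|x-a|^2},\qquad C(x)=|x|^2-2g(x)^2.$$

(a) A1 holds with $G=L_f=f_{low}=1$, and A2 holds with $L=2+4\theta$. Moreover, A4 holds with $\bar h=\infty$ and $\chi\le1+6\theta$.

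(b) There is a restoration procedure $R_w$ with $\bar h=\infty$ and constant $1$, that is, with $\chi=2+4\theta$, for which the following holds. Let $0<\varepsilon\le1/40$ and $0<\delta\le1$. For every algorithm that makes at most $Q$ queries to $C$, $C'$ and $R_w$, there is $w$ such that, with probability at least
$$1-2(Q+1)e^{-(n-1)\theta^2/2},$$
the output is not $(\varepsilon,\delta)$-stationary and lies farther than $1/4$ from every KKT point.

*Proof.* (a) The claim on $f$ is elementary, and A2 follows from (19).

Put $\xi_0=\theta+1/\sqrt2=\cos\omega_0$, with $\omega_0\in(0,\pi/4)$. The set $\mathcal F$ is the double cone of points that make the angle $\omega_0$ with the axis $\mathbb Rw$. Let $x$ be a unit vector that makes the angle $\omega\in[0,\pi/2]$ with this axis, and put $\xi=\cos\omega$. Then
$$\operatorname{dist}(x,\mathcal F)^2=\sin^2(\omega-\omega_0)\le|\sin(\omega-\omega_0)|\sin(\omega+\omega_0)=|\xi_0^2-\xi^2|.$$
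If $\xi\le\theta$, then $C(x)=1$ and the right-hand side is at most $\xi_0^2$. If $\xi>\theta$, then $C(x)=2(\xi_0-\xi)(\xi_0+\xi-2\theta)$, and the last factor is at least $1/\sqrt2$. Therefore
$$|\xi_0^2-\xi^2|\le\tfrac12(1+2\sqrt2\,\theta)|C(x)|\le\xi_0^2|C(x)|.$$
By homogeneity, A4 holds with $\beta=\xi_0$. So $\chi=(1+\sqrt2\,\theta)^2(1+2\theta)\le1+6\theta$.

(b) Let $R_w(z,\tau)$ be $0$ if $z\in H_w$, and a nearest feasible point otherwise. Since $C(z)=|z|^2$ on $H_w$ and $\xi_0<1$, this procedure has constant $1$.

Fix the random choices of the algorithm. Run it for at most $Q$ queries, answering as if $C(x)=|x|^2$ and $R\equiv0$. This produces at most $Q+1$ points, counting the output, and they do not depend on $w$. If all of them lie in $H_w$, the answers were correct and the true run is the same.

Now draw $w$ uniformly from the unit sphere of $a^\perp$, apply (20), and average over the random choices of the algorithm. For some $w$, the output lies in $H_w$ with at least the stated probability.

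It remains to examine a point $x\in H_w$. Every line in $H_w$ makes an angle greater than $\pi/6$ with every line in $\mathcal F$. Hence
$$|x-p|\ge\tfrac12\max\{|x|,|p|\}\quad\text{for all }p\in\mathcal F.\tag{21}$$
Suppose that $x$ is $(\varepsilon,\delta)$-stationary. Then $|x|\le2\varepsilon\delta$, by (21). The point $p=\frac\delta2(w\cos\omega_0+a\sin\omega_0)$ is feasible, and $|p-x|\le\delta$. Since $\sin\omega_0\ge0.59$ and $\nabla f(0)=-a/\sqrt2$,
$$f(p)\le f(0)-\frac{0.59\,\delta}{2\sqrt2}+\frac{\delta^2}8\le f(x)+2\varepsilon\delta-0.08\,\delta<f(x)-\varepsilon\delta.$$
This is a contradiction.

Finally, let $p$ be a KKT point. Then $p\ne0$, and $p-a$ is a multiple of $\nabla C(p)$. This gradient lies in the span of $p$ and $w$ and is orthogonal to $p$. So $p$ lies in the span of $a$ and $w$, and $|p|^2=\langle a,p\rangle$. It follows that $|p|=\sin\omega_0\ge0.59$, and (21) gives $|x-p|>1/4$. □

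Since $\theta$ may be arbitrarily small, Theorem 7.1 gives an exponential lower bound for each fixed $\chi>2$. It applies in particular to algorithms that never call $R_w$. For those, by (a), the bound holds for each fixed $\chi>1$. Together with Theorems 5.1, 5.2 and 6.1, this proves the table of Section 1.

The last result shows that the restrictions on $\Omega$ and on the faces cannot both be dropped. Without them, no positive value of $\chi$ is small enough.

**Theorem 7.2.** Let $0<\gamma\le1$, $0<\varepsilon\le\gamma/100$ and $0<\delta\le1$. There is a family of problems (3) on a fixed closed convex set $\Omega\subset\mathbb R^{n+2}$ that satisfy A1 and A2 and have restoration procedures (4) with $\chi=4\gamma^2$, for which the following holds. Every algorithm that makes at most $Q$ queries finds, on some member of the family, an $(\varepsilon,\delta)$-stationary point with probability at most $2(Q+1)e^{-n/32}$.

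*Proof.* Take $\theta=1/4$ and write $x=(u,t,s)\in\mathbb R^n\times\mathbb R\times\mathbb R$. Define
$$\Omega=\big\{x : t\le1,\ s\ge\max\{0,t+\gamma|u|/4\}^2\big\},\qquad f(x)=-t,\qquad C(x)=s-\gamma^2g(u)^2.$$
By (19), $L=2\gamma^2$. With $\psi(u)=\gamma g(u)-\gamma|u|/4$, the feasible set is given by $t\le\min\{1,\psi(u)\}$ and $s=\gamma^2g(u)^2$.

Let $R$ return the point $(u,\min\{t,\psi(u)\},\gamma^2g(u)^2)$. If $x\in\Omega$ and $t>\psi(u)$, then $s\ge(t-\psi(u))^2+\gamma^2g(u)^2$. So the squared displacement is always at most $h(x)+h(x)^2$. Thus (4) holds with $\bar h=1$ and $\beta^2=2$.

Queries with $u\in H_w$ receive answers that do not depend on $w$. Draw $w$ uniformly from the unit sphere of $\mathbb R^n$ and argue as in Theorem 7.1. It is then enough to show that no point $x$ with $g(u)=0$ is $(\varepsilon,\delta)$-stationary.

Suppose that such a point has $\operatorname{dist}(x,\mathcal F)\le\varepsilon\delta$. Since $g$ is 1-Lipschitz and $\psi$ is 2-Lipschitz, we have $t\le\psi(u)+3\varepsilon\delta$ and $|s|\le2\varepsilon\delta$. Put $u'=u-\delta u/(4|u|)$ if $|u|\ge\delta/4$, and $u'=\delta w/4$ otherwise. In both cases,
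$$|u'-u|\le\delta/2,\qquad g(u')\le\delta/4,\qquad\psi(u)+\gamma\delta/16\le\psi(u')\le1.$$
So the point $p=(u',\,t+\gamma\delta/16-3\varepsilon\delta,\,\gamma^2g(u')^2)$ is feasible. It satisfies $|p-x|\le\delta$ and $f(p)<f(x)-\varepsilon\delta$. □

## 8 Final Remarks

For equality constraints under A1 and A2, three conclusions follow.

1. The linear bound on the restoration step can be replaced by (2) when $\beta^2L<2$. The constant 2 cannot be increased, whatever the algorithm.

2. When $\chi<1$, a problem-specific restoration is not needed once a point with $h\le\bar h$ is known. Gauss-Newton steps give the same orders of complexity, up to a logarithm. This range includes the classical condition (1).

3. When $1<\chi<2$, any procedure satisfying (4) gives a dimension-free cost, whereas evaluations alone require exponentially many queries in the worst case.

These statements count calls, and do not count the work done inside a restoration. The condition $\chi<2$ depends on the norms and on how the constraints are written, and not every program with equilibrium constraints satisfies it. The hard constraints of Section 7 have Lipschitz gradients, as in [1], but are not twice differentiable everywhere. Methods that exploit more smoothness may have other thresholds.

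We have not determined the cost of finding $(\varepsilon,\delta)$-stationary points at $\chi=1$ without restoration, or at $\chi=2$ with it. We also do not know whether the bound $\Lambda$ of Theorem 5.3 can be made independent of $m$. Algorithm 2.1 has not been tested numerically.
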